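\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\att}{\mathit{att}}
\newcommand{\res}{\mathit{res}}
\newcommand{\Ch}{\mathit{dChase}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\title{Query Answering over Quad-Systems with Cyclic Bridge Rules: Combining Acyclicity, Guardedness and Stickiness within the Same Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quad-system consists of contextualized RDF triples and forall-existential bridge rules. Joseph, Kuper and Serafini proved that conjunctive query entailment over context acyclic quad-systems is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity. We prove the same bounds for the larger class of \emph{well-joined} quad-systems, whose universal models can all have infinite treewidth. Local inference is assumed to be given by finitely many rules without existential variables. A subclass recognizable in polynomial time already contains the context acyclic, jointly acyclic, frontier-guarded, weakly sticky, warded and shy quad-systems, and permits mutual recursion between guarded and sticky rules. For simple local semantics we also prove a dichotomy. A restriction that only prescribes the contexts in which rules read, write and create values either confines the rules to this subclass or leaves entailment undecidable.
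\end{abstract}

\section{Introduction}

A quad $c\colon(s,p,o)$ records an RDF triple together with the context $c$ in which it holds. Bridge rules move knowledge between contexts, and existential quantifiers allow them to create new values. Joseph, Kuper and Serafini~\cite{JKS} showed that query entailment over such \emph{quad-systems} is undecidable. Their main theorem concerns \emph{context acyclic} quad-systems, in which no context that receives newly created values lies on a cycle of dependencies. For these, entailment is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity.

Larger classes were given in~\cite{JKMS}, but they still require a finite chase. The rule
\[
c\colon(x,\mathrm{parent},x')\rightarrow\exists y\ c\colon(x',\mathrm{parent},y),
\]
started on a single quad, is beyond them. The literature on existential rules has several classes that allow an infinite chase and meet the same upper bounds. Among them are the frontier-guarded~\cite{BLMS,RTBM}, weakly sticky~\cite{CGP,BM}, warded~\cite{GP} and shy~\cite{LMTV} rules. Each has its own algorithm, and mixing guarded and sticky rules freely is undecidable~\cite{GMP}. To our knowledge, no common generalization of these classes was known to keep polynomial data complexity.

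The contributions of this paper are the following. Throughout, local inference is given by rules without existential variables, which count as part of the rule set.
\begin{enumerate}
\item We define \emph{well-joined} quad-systems and extend both bounds of~\cite{JKS} to them (Theorem~\ref{thm:main}). The algorithm is forward chaining with a bounded working set.
\item We give a polynomial-time test that implies well-joinedness. It accepts the four classes just named, the context acyclic and jointly acyclic quad-systems, and mixtures that belong to none of them. Model-faithful acyclic, csafe and msafe quad-systems are also well-joined (Theorem~\ref{thm:scope}).
\item For simple local semantics, we show that the test covers every decidable class that is specified by the contexts of the rules alone, in the sense of Theorem~\ref{thm:dich}.
\end{enumerate}

Section~\ref{sec:qs} recalls quad-systems, and Section~\ref{sec:qa} presents the algorithm. Section~\ref{sec:wj} introduces the class and proves the complexity bounds. Related work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:concl} concludes. Theorems~\ref{thm:scope} and~\ref{thm:dich} are proved in the appendix.

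\section{Contextualized Quad-Systems}\label{sec:qs}

An \emph{atom} is an expression $c\colon(s,p,o)$, where $c$ is a context identifier and the three \emph{arguments} are terms. A \emph{quad} is an atom whose arguments are constants. Blank nodes of the input are treated as constants.

\paragraph{Bridge rules.}
A \emph{bridge rule}, or just \emph{rule}, has the form
\[
r=\quad \body(r)(\vec x,\vec z)\rightarrow\exists\vec y\ \head(r)(\vec x,\vec y),
\]
where the body and the head are finite sets of atoms over constants and variables. The variables $\vec x$ that occur on both sides form the \emph{frontier}. Distinct rules are understood to have disjoint variables.

\begin{definition}[Quad-system]
A \emph{quad-system} is a pair $QS=\langle Q,R\rangle$ of a finite set of quads and a finite set of rules.
\end{definition}

We write $\rho\geq2$ for the symbol size of $R$. It bounds the number of rules, atoms, contexts and terms in $R$.

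\paragraph{Semantics.}
Each context is read as a ternary predicate, and entailment is first-order entailment. As in~\cite{JKMS}, the local semantics is a fixed finite set of inference rules without existential variables. We assume that $R$ contains a copy of these \emph{local rules} for every context mentioned in the bridge rules or the query. The \emph{simple} semantics has no local rules.

A rule that signals inconsistency is given a special quad as its head, so that consistency costs one extra query. Contexts mentioned only in $Q$ affect nothing but consistency, and can be checked separately in polynomial time.

\section{Query Answering on Quad-Systems}\label{sec:qa}

A boolean \emph{contextualized conjunctive query} (CCQ) is a finite set $CQ$ of atoms whose variables are existentially quantified. \emph{CCQ entailment} asks whether $QS\models CQ$. For data complexity, $R$ and $CQ$ are fixed.

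\paragraph{The dChase and its runs.}
To \emph{skolemize} a rule, replace each existential variable $y$ by $f_y(\vec x)$, where $\vec x$ is the frontier. Whenever we unify a head atom with a body atom, the former is skolemized and the two are renamed apart.

A \emph{trigger} $\tau=(r,h)$ consists of a rule and an assignment $h$ of ground terms to its body variables. We put $h(y)=f_y(h(\vec x))$, $\body(\tau)=h(\body(r))$ and $\head(\tau)=h(\head(r))$. The set $\Ch(QS)$ is the least superset of $Q$ that contains $\head(\tau)$ whenever it contains $\body(\tau)$.

A \emph{run} is a finite or infinite sequence $\tau_1,\tau_2,\dots$ of triggers such that
\[
\body(\tau_j)\subseteq C_{j-1},\quad\text{where } C_j=Q\cup\head(\tau_1)\cup\dots\cup\head(\tau_j),
\]
and no two triggers have the same rule and the same frontier image. Thus the terms $h(y)$ of $\tau_j$ do not occur in $C_{j-1}$. We say that they are \emph{born} at $\tau_j$.

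A run is \emph{complete} if its result $\bigcup_jC_j$ satisfies $R$. The Skolem chase gives a complete run. So does a fair restricted chase, once its blank nodes are named by Skolem terms. We use the standard fact~\cite{DNR,Mar} that, for any complete run, the following are equivalent: $QS\models CQ$; $CQ$ has a match in $\Ch(QS)$; $CQ$ has a match in the result of the run.

Constants have \emph{depth} $0$, and a Skolem term is one deeper than its deepest argument (depth $1$ if it has none). A ground term is \emph{shallow} if its depth is at most $\rho$, and \emph{deep} otherwise. The terms of an atom are its arguments, not their subterms.

\paragraph{Forward chaining with a bounded working set.}
The algorithm stores shallow terms explicitly and represents deep terms by variables. A \emph{pattern} is a finite set of atoms whose arguments are shallow terms or variables. We read a finite subset of $\Ch(QS)$ as a pattern by \emph{regarding each deep term as a variable}. A pattern $P$ \emph{maps into $P'$ over $S$} if some substitution of variables for variables fixes $S$ and sends $P$ into $P'$.

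A \emph{sequent} $\Gamma\Rightarrow\Delta$ is a pair of patterns. The variables of $\Delta$ that are not in $\Gamma$ are its \emph{new} variables. There are three kinds of axioms.
\begin{description}
\item[(A1)] $\emptyset\Rightarrow\{\alpha\}$ for $\alpha\in Q$.
\item[(A2)] $\Gamma\Rightarrow\Delta$, if $\Delta$ maps into $\Gamma$ over the variables of $\Gamma$.
\item[(A3)] $\eta(\body(r))\Rightarrow\eta(\head(r))$, where $\eta$ assigns shallow terms to some body variables of $r\in R$. An existential variable $y$ is replaced by $f_y(\eta(\vec x))$ if this is a shallow ground term, and remains a variable otherwise.
\end{description}
There is one inference rule.
\begin{description}
\item[(Cut)] From $\Gamma\Rightarrow\Delta$ and $\Gamma'\Rightarrow\Delta'$, infer $\Gamma\Rightarrow\Delta''$ for any $\Delta''\subseteq\Gamma\cup\Delta\cup\sigma(\Delta')$. Here $\sigma$ substitutes variables for variables, $\sigma(\Gamma')\subseteq\Gamma\cup\Delta$, and $\sigma$ sends the new variables of $\Gamma'\Rightarrow\Delta'$ injectively to variables outside $\Gamma\cup\Delta$.
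\end{description}
A derivation has \emph{width} $\omega$ if each side of each of its sequents has at most $\omega$ atoms.

We describe derivations operationally. To derive $\Gamma\Rightarrow\Delta$, start with the \emph{working set} $\Gamma$. Apply axioms and previously derived sequents as rules, and discard atoms outside $\Gamma$ at will, until the working set contains $\Delta$. Every step is a cut. If the sequents applied have derivations of width $\omega$, and the working set never exceeds $\omega$ atoms, then the whole derivation has width $\omega$. In particular, widths do not add up when derivations are nested.

\begin{lemma}\label{lem:alg}
Let $QS$ be any quad-system, of size $\nu\geq\rho$.
(i) If $\Gamma\Rightarrow\Delta$ is derivable, then every assignment of deep terms that sends $\Gamma$ into $\Ch(QS)$ extends, by deep terms, to one that sends $\Delta$ into $\Ch(QS)$.
(ii) The sequents over the symbols of $QS$ that are derivable in width $\omega$ can be listed, up to renaming, in time $(\omega\,\nu^{(\rho+2)^\rho})^{O(\omega)}$.
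\end{lemma}
\begin{proof}
(i) The property holds for (A1) and (A2) and is preserved by (Cut). It holds for (A3), since $y$ remains a variable exactly when its Skolem term becomes deep under the assignment.

(ii) If $N\geq\nu$ bounds the number of terms of depth at most $i$, then there are at most $\nu+\rho N^\rho\leq N^{\rho+2}$ terms of depth at most $i+1$. Hence there are at most $N=\nu^{(\rho+2)^\rho}$ shallow terms. A pool of $12\omega$ variables suffices for every cut. Over this pool there are at most $(\nu(N+12\omega)^3+1)^{2\omega}$ sequents and $\omega^{O(\omega)}$ substitutions. Close the axioms under (Cut) by exhaustive search. \qed
\end{proof}

\section{Well-Joined Quad-Systems: A decidable class}\label{sec:wj}

Context acyclicity forbids cycles that create values. We allow them, and restrict instead the recursive joins on deep terms.

A \emph{profile} is a symmetric relation $\approx$ between body variables of the same rule. A body variable $x$ is \emph{unbounded} if $x\approx x$, and \emph{bounded} otherwise. A trigger $(r,h)$ \emph{respects} $\approx$ if $x\approx x'$ whenever $h$ sends the body variables $x,x'$, possibly equal, to the same deep term. A run respects $\approx$ if all its triggers do. A profile divides $R$ into three parts, as follows.

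\paragraph{Critical rules.}
The set $\att(r)$ of \emph{attached} atoms is the least subset of $\body(r)$ that contains every atom with an unbounded frontier variable, and every atom that shares an unbounded variable with an attached atom. For $\tau=(r,h)$, put $\att(\tau)=h(\att(r))$.

A rule is \emph{branching} if it has at least two attached atoms. It \emph{feeds} $r'$ if one of its head atoms unifies with an attached atom of $r'$. A rule is \emph{critical} if, in the graph of this relation, a possibly empty path leads from it to a branching rule that lies on a cycle. No condition will be placed on non-critical rules.

\paragraph{The guarded part.}
Let $G$ be the largest set of critical rules with the following property. Every $r\in G$ with an unbounded frontier variable has a \emph{guard}: a body atom that contains the whole frontier and unifies with no head atom of $R\setminus G$. The property is preserved by unions, so $G$ exists. Let $W$ be the set of the remaining critical rules.

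\paragraph{Chains.}
Take copies $r_0,\dots,r_n$ ($n\geq0$) of rules of $W$, with disjoint variables. A \emph{chain} is a sequence $\gamma_0,\beta_1,\gamma_1,\dots,\beta_n,\gamma_n$, where $\gamma_i$ is a skolemized head atom of $r_i$ and $\beta_i\in\att(r_i)$, such that the equations $\gamma_{i-1}=\beta_i$ have a simultaneous most general unifier $\theta$.

The chain \emph{leaks} if $r_0$ has variables $x\approx x'$, possibly equal, occurring in attached atoms $\beta$ and $\beta'$ respectively, such that
\begin{description}
\item[(a)] $\theta x=\theta x'$ and $\theta\beta\neq\theta\beta'$;
\item[(b)] $\theta x$ is neither a constant nor the image of a bounded variable of $r_0,\dots,r_n$;
\item[(c)] $\theta x$ is not an argument of $\theta\gamma_n$.
\end{description}
Informally, a leak joins two atoms on a term that may be deep, and later drops that term.

\begin{definition}[Well-joined quad-system]
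$R$ is \emph{well-joined for $\approx$} if no chain leaks. A quad-system $\langle Q,R\rangle$ is \emph{well-joined} if $R$ is well-joined for some profile that is respected by some complete run.
\end{definition}

One profile can be read off the rules, following~\cite{KR,LMTV,Mar}. Let \emph{attacks} be the least relation with this property: an existential variable $y$ attacks a body variable $x$ if, for every occurrence of $x$ at a position $i$ of a body atom $\beta$, some head atom that unifies with $\beta$ has at position $i$ either $y$ or a variable attacked by $y$.

Draw an edge $y\to y'$ if $y$ attacks a frontier variable of the rule of $y'$. Call $y$ \emph{recursive} if it is reachable from a cycle. For body variables of one rule, put $x\approx_Rx'$ if some recursive variable attacks both. We call $R$ \emph{syntactically well-joined} if it is well-joined for $\approx_R$.

\begin{example}\label{ex}
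Consider the following rules under simple semantics, where $\mathrm{ok}$ is a constant.
\begin{align*}
r_1\colon\quad& e\colon(u,v,w)\rightarrow\exists y\ a\colon(u,v,y),\ a\colon(y,y,w)\\
r_2\colon\quad& g\colon(x,u,x')\rightarrow\exists y\ g\colon(x',u,y)\\
r_3\colon\quad& g\colon(x,u,z),\ g\colon(x',v,z')\rightarrow p\colon(x,u,x')\\
r_4\colon\quad& p\colon(x,u,x'),\ p\colon(x,v,x'),\ a\colon(u,v,w)\rightarrow p\colon(x,w,x')\\
r_5\colon\quad& g\colon(x,u,x'),\ g\colon(x',u,z),\ p\colon(x,\mathrm{ok},z)\rightarrow g\colon(x',u,x)\\
r_6\colon\quad& p\colon(x,u,z),\ p\colon(z,v,x')\rightarrow d\colon(x,u,x')
\end{align*}
Only the existential variable of $r_2$ is recursive, and the unbounded variables are those named $x,x',z,z'$. Rules $r_1$ and $r_6$ are non-critical. The parts $G=\{r_2,r_5\}$ and $W=\{r_3,r_4\}$ feed each other. Along any chain, $x$ and $x'$ remain the first and third arguments. The variables $z,z'$ of $r_3$ occur once and are identified with nothing. So the rules are syntactically well-joined.
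\end{example}

We now show that bounded width suffices for well-joined quad-systems. Put
\begin{gather*}
\kappa(\ell)=3\ell\rho\,(3\ell+2\rho+3)^3,\qquad k=\kappa(\rho),\qquad
\lambda=k\,\bigl(\rho(3\rho+3k)^3+1\bigr)^k,\\
\omega(m)=\bigl(\kappa(m\rho^\rho)+6\bigr)\,\lambda .
\end{gather*}
Until Lemma~\ref{lem:complete}, fix $m\geq k$, a profile for which $R$ is well-joined, and a finite run $\tau_1,\dots,\tau_t$ that respects it. Write $\Gamma\vdash\Delta$ if $\Gamma\Rightarrow\Delta$ is derivable in width $\omega(m)$, and $\vdash\Delta$ if moreover $\Gamma=\emptyset$.

Let $B_j$ consist of $Q$ and the heads of the critical triggers among $\tau_1,\dots,\tau_j$. Define $A_j$ likewise from the $G$-triggers, so that $A_j\subseteq B_j\subseteq C_j$. We will reduce subsets of $C_t$ to subsets of $B_t$, reduce these to subsets of $A_t$, and derive the latter directly.

\begin{lemma}\label{lem:struct}
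(i) If $\tau_j$ is critical, then $\att(\tau_j)\subseteq B_{j-1}$. Every deep term of $B_t$ is born at a critical trigger.
(ii) The $G$-triggers form a forest, with parents earlier than children, in which every deep term of a head is born at that node or occurs in the head of its parent. Every non-root has an attached atom that contains its frontier image, contains a deep term, and lies in the head of its parent.
(iii) The heads of one tree contain at most $2\rho$ shallow terms.
\end{lemma}
\begin{proof}
(i) A rule that feeds a critical rule is critical. A deep term of $\head(\tau_j)$ is born at $\tau_j$ or is the image of an unbounded frontier variable. In the second case it occurs in $\att(\tau_j)$, and we use induction.

(ii) Make a $G$-trigger a root if its frontier image has no deep term. Otherwise its rule has a guard, which is attached. The image of the guard has a deep term, so it is not in $Q$. It lies in the head of an earlier trigger, which is a $G$-trigger by the definition of a guard. Choose that trigger as the parent.

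(iii) Terms born at a non-root are deep. So every shallow term of the tree occurs in the head of the root or is a constant of $R$. \qed
\end{proof}

By (ii), the nodes whose heads contain a given deep term form a connected subtree, and the term is born at its top node. Different trees share no deep term.

The next four lemmas assume the following induction hypothesis.
\begin{equation}\tag{H}
\vdash F\quad\text{for every }F\subseteq C_{t-1}\text{ with }|F|\leq m.
\end{equation}
For a trigger $\tau=(r,h)$, let $\eta$ be the restriction of $h$ to the variables with shallow images. The \emph{residue} $\res(\tau)$ is the sequent $\eta(\att(r))\Rightarrow\eta(\head(r))$.

\begin{lemma}\label{lem:res}
Assume (H). For every $j\leq t$, we have $\vdash\head(\tau_j)$, and $\res(\tau_j)$ is derivable in width $\omega(m)$.
\end{lemma}
\begin{proof}
By (H), $\vdash\body(\tau_j)$. Applying (A3) gives the first claim. Applying (A2) instead gives $\vdash D$, where $D=\eta(\body(r)\setminus\att(r))$. The variables left in $D$ are unbounded, so they occur neither in $\att(r)$ nor in the head. Starting from $\eta(\att(r))$, we can therefore add $D$ and apply (A3). \qed
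\end{proof}

\begin{lemma}[Non-critical rules]\label{lem:U}
Assume (H). For every $F\subseteq C_t$ with $|F|\leq m$, there is $F'\subseteq B_t$ with $|F'|\leq m\rho^\rho$ such that $\vdash F'$ implies $\vdash F$.
\end{lemma}
\begin{proof}
For a non-critical rule $r$, consider the walks in the feeding graph that use only non-critical rules and end in $r$. Let $l(r)$ be the largest number of branching rules on such a walk. A non-critical branching rule lies on no cycle, so it is never repeated and $l(r)\leq\rho$.

Give the atoms of $B_t$ weight $1$. For any other atom of $C_t$, call the first trigger with that atom in its head its \emph{producer}. Give the atom weight $\rho^{l(r)}$, where $r$ is the rule of the producer.

If $F\not\subseteq B_t$, let $\tau=(r,h)$ be the latest producer of an atom of $F\setminus B_t$. Obtain $F_1$ by replacing all atoms of $F$ that have producer $\tau$ by $\att(\tau)$.

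The total weight does not increase. If $r$ is not branching, we add at most one atom, of weight at most $\rho^{l(r)}$. If it is branching, we add at most $\rho$ atoms, each of weight at most $\rho^{l(r)-1}$.

Every atom of $F_1$ lies in $B_t$ or has an earlier producer. By Lemma~\ref{lem:struct}(i), no deep term born at $\tau$ occurs in $F_1$. Hence one application of $\res(\tau)$ turns $\vdash F_1$ into $\vdash F$. Repeating this step ends in a subset of $B_t$. Every set along the way has weight, and so size, at most $m\rho^\rho$. \qed
\end{proof}

\begin{lemma}[The part $W$]\label{lem:W}
Assume (H). Let $j\leq t$ and $1\leq\ell\leq m\rho^\rho$. For every $F\subseteq B_j$ with $|F|\leq\ell$, there is $K\subseteq A_j$ with $|K|\leq\kappa(\ell)$ and $K\vdash F$. The set $K$ contains every atom of $F\cap A_j$ that has a deep term.
\end{lemma}
\begin{proof}
Call the deep terms of $F$ \emph{named}, and all other deep terms \emph{anonymous}. There are at most $3\ell$ named terms.

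In this proof, the producer of $\alpha\in B_j\setminus A_j$ is the first $W$-trigger with $\alpha$ in its head. Define \emph{relevant} atoms and triggers inductively. The atoms of $F$ are relevant. If a relevant atom is not in $A_j$, then its producer $\tau$ and the atoms of $\att(\tau)$ are relevant. By Lemma~\ref{lem:struct}(i), each atom of $\att(\tau)$ lies in $A_j$ or has a producer earlier than $\tau$.

\smallskip\noindent\emph{Routes.}
A \emph{route} from $(r_0,h_0)$ is a sequence of relevant triggers $(r_0,h_0),\dots,(r_n,h_n)$, with head atoms $\gamma_i$ and attached atoms $\beta_i$ of their rules, such that $h_{i-1}(\gamma_{i-1})=h_i(\beta_i)$ for $1\leq i\leq n$, and $h_n(\gamma_n)\in F$. Every relevant trigger has a route. After renaming the rules apart, a route is a chain, and the union of the $h_i$ is an instance of its unifier $\theta$. We have the following.
\begin{quote}
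$(*)$ Let $\theta$ be the unifier of a route from $(r,h)$. Let $x,x'$ occur in $\beta,\beta'\in\att(r)$ respectively. If $\theta x=\theta x'$ and $h(x)$ is anonymous, then $\theta\beta=\theta\beta'$.
\end{quote}
Indeed, $h(x)=h(x')$ is deep, so $x\approx x'$ and (b) holds. Condition (c) holds because $h(x)$ does not occur in $F$. Since the chain does not leak, (a) must fail.

\smallskip\noindent\emph{Abstractions.}
Two positions of a relevant atom $\alpha$ are \emph{tied} if there is a route from some $(r,h)$, with unifier $\theta$, and an atom $\beta\in\att(r)$ such that $h(\beta)=\alpha$ and $\theta\beta$ has equal arguments at the two positions. Tied positions hold the same term.

The \emph{abstraction} $\hat\alpha$ keeps the shallow and named terms of $\alpha$. It replaces the anonymous ones by variables, one for each class of the equivalence relation generated by ties. These variables are private to $\hat\alpha$, and are chosen fresh whenever $\hat\alpha$ is added to a working set. For $\alpha\in F$ we have $\hat\alpha=\alpha$.

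Among the relevant atoms of $A_j$ that contain a named term, choose one for each abstraction, up to renaming of private variables. Let $K$ be the set of chosen atoms. It contains the required atoms of $F$. The atoms of $A_j$ that contain a given named term lie in one tree. By Lemma~\ref{lem:struct}(iii), they have at most $\rho(3\ell+2\rho+3)^3$ abstractions. Hence $|K|\leq\kappa(\ell)$.

\smallskip\noindent\emph{Replaying a trigger.}
Let $\tau=(r,h)$ be relevant, and take one copy of $\hat\alpha$ for each $\alpha\in\att(\tau)$. For a variable $x$ of $\att(r)$, put $h'(x)=h(x)$ if this term is shallow or named. Otherwise choose an occurrence of $x$ in an attached atom $\beta$, and let $h'(x)$ be the private variable at that position of the abstraction of $h(\beta)$.

Suppose that $h(x)$ is anonymous and that $\theta x=\theta x'$ for some route from $\tau$. Take any occurrences of $x$ and $x'$, in attached atoms $\beta$ and $\beta'$. By $(*)$, $\theta\beta=\theta\beta'$. So $h(\beta)=h(\beta')$, and the two positions are tied in this atom. With $x=x'$, this shows that $h'$ is well defined, and hence that it sends each attached atom $\beta$ to the abstraction of $h(\beta)$. In general it shows that $h'(x)=h'(x')$.

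We can thus apply $\res(\tau)$ under $h'$, putting $h'(y)=h(y)$ for existential $y$. Let $\alpha=h(\gamma)$ be a relevant atom with producer $\tau$. We claim that $\hat\alpha$ maps into $h'(\gamma)$ over the named terms. It suffices to show that $h'(\gamma)$ has equal arguments at any two tied positions that hold an anonymous term.

If that term is born at $\tau$, both positions of $\gamma$ hold the same existential variable. Otherwise they hold frontier variables $x,x'$. Prefix $\tau$ to the route that witnesses the tie. The unifier of the longer route identifies $x$ and $x'$, so $h'(x)=h'(x')$. This proves the claim.

\smallskip\noindent\emph{The derivation.}
Process the relevant triggers in the order of the run. Maintain a pattern $M$, initially $K$, with the following invariant.
\begin{itemize}
\item $K\vdash M$, and $M$ has no deep term born at an unprocessed relevant trigger.
\item If a relevant atom $\alpha$ lies in $A_j$ or has a processed producer, then its named terms occur in $M$, and $M\vdash\hat\alpha$.
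\end{itemize}
This holds initially. The deep terms of $K$ are born at $G$-triggers. If a relevant $\alpha\in A_j$ has a named term, then $\hat\alpha$ maps into $K$ over the named terms. If it has none, then $\vdash\alpha$ by (A1) or Lemma~\ref{lem:res}, and so $\vdash\hat\alpha$.

To process $\tau$, start from $M$, derive the abstractions of the atoms of $\att(\tau)$, and replay $\tau$. This yields, simultaneously, the abstractions of all relevant atoms with producer $\tau$. If a named term is born at $\tau$, add these abstractions to $M$. Otherwise their named terms occur in $\att(\tau)$, hence in $M$, and we leave $M$ unchanged. In both cases the invariant is preserved.

The pattern $M$ grows at most $3\ell$ times, by at most $\rho$ atoms each time. At the end it contains all named terms, and $M\vdash\alpha$ for every $\alpha\in F$. Hence $K\vdash F$. No working set exceeds $\kappa(\ell)+3\ell\rho+3\rho+\ell\leq2\kappa(\ell)\leq\omega(m)$ atoms. \qed
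\end{proof}

\begin{lemma}[The part $G$]\label{lem:G}
Assume (H). Then $\vdash F$ for every $F\subseteq A_t$ with $|F|\leq\kappa(m\rho^\rho)$.
\end{lemma}
\begin{proof}
Atoms of $Q$ are axioms, and different trees share no deep term. So we may assume that $F$ lies in the heads of one tree. Identify its nodes with their indices in the run. For a node $v$, let $H_v=\head(\tau_v)$ and let $S_v$ be the set of deep terms of $H_v$. Let $I_v$ consist of those that also occur in the head of the parent, with $I_v=\emptyset$ at the root. The terms of $S_v\setminus I_v$ are born at $v$.

Let $T_j$ be the union of the $H_u$ over all nodes $u\leq j$. Let $\In_j(v)$ be the union over those in the subtree of $v$, and $\Out_j(v)$ the union over the others. By connectedness, $\In_j(v)$ and $\Out_j(v)$ share no deep term outside $I_v$.

\smallskip\noindent\emph{Supports.}
For every node $v$ there is $K_v\subseteq T_{v-1}$ with $|K_v|\leq k$ and $K_v\vdash H_v$, in which all of $I_v$ occurs. At the root take $K_v=\emptyset$, by Lemma~\ref{lem:res}. Elsewhere, apply Lemma~\ref{lem:W} to $\att(\tau_v)\subseteq B_{v-1}$, and then apply $\res(\tau_v)$. This gives $K\vdash H_v$ for some $K\subseteq A_{v-1}$ with $|K|\leq k$ that contains the image of the guard. The set $K\setminus T_{v-1}$ has no deep term of our tree and is derivable from $\emptyset$ by (H). So we can take $K_v=K\cap T_{v-1}$.

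\smallskip\noindent\emph{Summaries.}
Let $X\subseteq T_t$, and let $S$ be a set of at most $\rho$ deep terms. For each subset of $X$ with at most $k$ atoms, make a copy in which the deep terms outside $S$ are renamed to fresh variables private to that copy. Keep one copy of each, up to renaming of private variables. The union of these copies is the \emph{summary} $[X]_S$.

A copy uses at most $\rho$ terms of $S$, $2\rho$ shallow terms of the tree, and $3k$ private variables. Hence $|[X]_S|\leq\lambda$. Terms of $S$ that do not occur in $X$ have no effect on the summary. We use two further facts, each of which gives an instance of (A2).
\begin{description}
\item[(S1)] If $X'\subseteq X$ and $S'\subseteq S$, then $[X']_{S'}$ maps into $[X]_S$ over $S$.
\item[(S2)] If $X$ and $Y$ share no deep term outside $S$, then $[X\cup Y]_S$ maps into $[X]_S\cup[Y]_S$ over $S$.
\end{description}
For (S2), split a subset of $X\cup Y$ into its part in $X$ and the rest. The two parts share no private variable, so they can be mapped separately.

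\smallskip\noindent\emph{Claim.} For every node $v$ and every $j$ with $v\leq j\leq t$,
\begin{equation}\label{eq:claim}
[\Out_j(v)]_{I_v}\vdash[T_j]_{S_v}.
\end{equation}
We use induction on the height of $v$. Start from the left side, which equals $[\Out_j(v)]_{S_v}$. For $i=v,\dots,j$ in turn, we add $[\In_i(v)]_{S_v}$ and discard everything added before it.

For $i=v$, note that $K_v\subseteq\Out_j(v)$. The working set thus contains a copy of $K_v$ with $I_v$ fixed. Applying $K_v\Rightarrow H_v$ gives $H_v=\In_v(v)$, which is its own summary over $S_v$.

For $i>v$, nothing changes unless $i$ is a node in the subtree of a child $u$ of $v$. In that case
\[
\Out_i(u)\subseteq T_{i-1}\subseteq\Out_j(v)\cup\In_{i-1}(v).
\]
So (S2) and (S1) give $[\Out_i(u)]_{I_u}$. The terms of $S_u\setminus I_u$ are not in the working set, and the claim for $u$ gives $[T_i]_{S_u}$. From this, (S1) gives $[\In_i(u)]_{I_u}$, which equals $[\In_i(u)]_{S_v}$.

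Now $\In_i(v)=\In_i(u)\cup Y$, where $Y=\In_{i-1}(v)\cap\Out_i(u)$. These two sets share no deep term outside $I_u\subseteq S_v$. By (S1) and (S2) we obtain $[\In_i(v)]_{S_v}$.

After the step $i=j$, one more use of (S2) gives $[T_j]_{S_v}$. Discarding each intermediate summary once it has been used, we never hold more than six. This proves (\ref{eq:claim}).

\smallskip\noindent\emph{Deriving $F$.}
At the root $v$, (\ref{eq:claim}) says that $\vdash[T_t]_{S_v}$. If $u$ is a child of $v$, then (S1) and (\ref{eq:claim}) give $[T_t]_{S_v}\vdash[T_t]_{S_u}$.

Choose at most $|F|$ nodes whose heads cover $F$. Visit them and their ancestors in increasing order, deriving $[T_t]_{S_u}$ at each visited node $u$. Retain a summary only while its node is the lowest visited node on the path from the root to some chosen node. When $u$ is visited, the summary of its parent is still present, and the terms of $S_u\setminus I_u$ are not yet in the working set. At the end the working set contains $[T_t]_{S_u}\supseteq H_u$ for every chosen $u$, and hence it contains $F$. Its size never exceeds $(|F|+2)\lambda\leq\omega(m)$. \qed
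\end{proof}

\begin{lemma}\label{lem:complete}
Let $R$ be well-joined for $\approx$, let the run $\tau_1,\dots,\tau_t$ respect $\approx$, and let $m\geq k$. For every $F\subseteq C_t$ with $|F|\leq m$, the sequent $\emptyset\Rightarrow F$ is derivable in width $\omega(m)$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=0$, use (A1). For $t>0$, the induction hypothesis is (H). Lemma~\ref{lem:U} reduces $F$ to some $F'\subseteq B_t$ with $|F'|\leq m\rho^\rho$. Lemma~\ref{lem:W} gives $K\subseteq A_t$ with $K\vdash F'$ and $|K|\leq\kappa(m\rho^\rho)$. Lemma~\ref{lem:G} gives $\vdash K$. Hence $\vdash F'$, and so $\vdash F$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
CCQ entailment over well-joined quad-systems is (i) PTIME-complete in data complexity, and (ii) 2EXPTIME-complete in combined complexity. One algorithm, which is given neither the profile nor the run, attains both upper bounds. The lower bounds hold already for syntactically well-joined rules.
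\end{theorem}
\begin{proof}
Let $m=\max(k,|CQ|)$. List the sequents derivable in width $\omega(m)$. Accept if $CQ$ has a match in $\Delta$ for some listed sequent $\emptyset\Rightarrow\Delta$.

If the algorithm accepts, then $CQ$ has a match in $\Ch(QS)$ by Lemma~\ref{lem:alg}(i). Conversely, let $QS\models CQ$, and take a complete run that witnesses well-joinedness. Then $CQ$ has a match in some $C_t$, and Lemma~\ref{lem:complete} applies to its image.

Since $k$ is polynomial in $\rho$, we have $\omega(m)\leq m^4\,2^{\rho^{O(1)}}$. By Lemma~\ref{lem:alg}(ii), the running time is doubly exponential. If $R$ and $CQ$ are fixed, then $\rho$ and $\omega(m)$ are constants and the running time is polynomial.

The lower bounds are those of~\cite[Theorem~2]{JKS}. The PTIME-hardness reduction there has no existential variables. The 2EXPTIME-hardness reduction uses contexts $c_0,\dots,c_n$. Its rules never lead to a context of smaller index, and those with existential variables lead from $c_i$ to $c_{i+1}$. In both reductions no variable is recursive, so no rule is critical. The rules are therefore syntactically well-joined, and the quad-systems are well-joined by Theorem~\ref{thm:scope}(i) below. \qed
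\end{proof}

The next theorem shows how membership can be recognized, and locates the earlier classes. Their definitions are recalled in the appendix.

\begin{theorem}\label{thm:scope}
\begin{enumerate}
\item[(i)] Whether $R$ is syntactically well-joined is decidable in polynomial time. If it is, then $\langle Q,R\rangle$ is well-joined for every $Q$.
\item[(ii)] Given $QS$, it is decidable in 2EXPTIME whether $R$ is well-joined for some profile that is respected by all triggers with body in $\Ch(QS)$.
\item[(iii)] $R$ is syntactically well-joined if it is context acyclic, weakly or jointly acyclic, warded, shy, frontier-guarded, sticky, weakly sticky or jointly weakly sticky. The same holds if $R$ is the union of a frontier-guarded set and a sticky set, and no head atom of the latter unifies with a guard of the former.
\item[(iv)] Every quad-system with a complete run without deep terms is well-joined. This covers the model-faithful acyclic, csafe and msafe quad-systems.
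\item[(v)] The rules of Example~\ref{ex} belong to none of the classes in (iii). For a suitable single quad, all their universal models have infinite treewidth.
\end{enumerate}
\end{theorem}

Context acyclicity depends only on the contexts that the rules mention. We finally determine how far such criteria can go.

The \emph{shape} of a rule consists of the multiset of contexts of its body atoms, the set of its head contexts, and the set of head contexts in which an existential variable occurs. A finite set $\mathcal S$ of shapes defines a graph, with an edge from each body context of a shape to each of its head contexts. The edge is \emph{generating} if its target belongs to the third component of that shape.

A context is \emph{open} if it is reachable from a cycle that contains a generating edge. Call $\mathcal S$ \emph{join-cyclic} if some shape has at least two open body contexts, counted with multiplicity, and one of its body contexts is reachable from one of its head contexts. Reachability includes the empty path.

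\begin{theorem}\label{thm:dich}
Assume simple local semantics, and let $\mathcal S$ be a finite set of shapes.
(i) If $\mathcal S$ is not join-cyclic, then every rule set with shapes in $\mathcal S$ is syntactically well-joined.
(ii) If $\mathcal S$ is join-cyclic, then CCQ entailment is undecidable for a fixed query and a fixed rule set with shapes in $\mathcal S$.
\end{theorem}

\section{Related Work}\label{sec:rel}

\paragraph{Quad-systems.}
The framework and both lower bounds come from~\cite{JKS}. The csafe, msafe and safe classes of~\cite{JKMS} extend that work within the range of the finite chase, as weak~\cite{FKMP}, joint~\cite{KR} and model-faithful~\cite{MFA} acyclicity do for existential rules. None of them contains the quad-system of Theorem~\ref{thm:scope}(v). We prove that the csafe and msafe classes are contained in ours, and make no such claim for the safe class.

\paragraph{Combinations of decidable classes.}
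Weakly sticky rules~\cite{CGP} and their extensions~\cite{BM} combine stickiness with acyclicity. Tame rules~\cite{GMP} combine stickiness with guardedness. These are the closest predecessors of our class. The chain condition is modelled on the sticky-join condition of~\cite{CGP}, and the idea of keeping guards out of the reach of sticky rules is from~\cite{GMP}. We do not claim to cover the sticky-join and tame classes in their full generality.

Glut-frontier-guarded rules~\cite{KR} combine guardedness with acyclicity. The preprint~\cite{AZ} proposes triangularly-guarded rules as a decidable class containing the weakly acyclic, guarded, sticky and shy rules. Both classes contain the weakly guarded rules, whose data complexity is EXPTIME-hard in general~\cite{CGK}. Dyadic rules~\cite{GMM} extend one given class by Datalog rules whose heads carry no created values.

\paragraph{Techniques.}
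Treating boundedly nested terms as constants goes back to~\cite{CGP,KR}. Separating the attached atoms from the rest of a body adapts the idea of a ward~\cite{GP}, and proofs of bounded width are used for warded rules in~\cite{BGPS}. Lemma~\ref{lem:U} is a quantitative form of backward chaining on top of a decidable rule set~\cite{BLMS}. The summaries of Lemma~\ref{lem:G} play the role of the patterns of~\cite{RTBM}.

The step that connects these techniques is Lemma~\ref{lem:W}. It replaces an arbitrarily long derivation by rules of $W$ with polynomially many atoms of the guarded part, a number that does not depend on the data.

\section{Summary and Conclusion}\label{sec:concl}

The complexity bounds known for context acyclic quad-systems hold for all well-joined quad-systems. These allow acyclic value creation, guarded recursion and sticky recursion in one rule set. Table~\ref{tab} collects the results.

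\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Class & Chase & Data complexity & Combined complexity\\
\hline
Context acyclic~\cite{JKS} & finite & PTIME-complete & 2EXPTIME-complete\\
Well-joined & may be infinite & PTIME-complete & 2EXPTIME-complete\\
All rules of a join-cyclic $\mathcal S$ & may be infinite & undecidable & undecidable\\
\hline
\end{tabular}
\medskip
\caption{CCQ entailment. The last row assumes simple local semantics.}\label{tab}
\end{table}

The upper bounds use the arity three only for counting. They therefore hold for existential rules of any fixed arity, and every fixed syntactically well-joined set of existential rules has polynomial data complexity. If the arity is part of the input, then $k$ becomes exponential, and our proof does not give 2EXPTIME.

\appendix
\section{Proofs of Section~\ref{sec:wj}}

\begin{lemma}\label{lem:attack}
(i) Every run respects $\approx_R$.
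(ii) If $x\approx_Rx$, then every body atom containing $x$ lies in an open context of the graph defined by the shapes of $R$.
\end{lemma}
\begin{proof}
(i) We show by induction on the run that $y$ attacks $x$ whenever a trigger sends the body variable $x$ to a term with outer symbol $f_y$. Take an occurrence of $x$ in a body atom $\beta$. The image of $\beta$ is not in $Q$, so it is the image of a head atom $\gamma$ under an earlier trigger. Then $\gamma$ unifies with $\beta$. At the position of the occurrence, $\gamma$ has either $y$ or a frontier variable, and $y$ attacks the latter by induction.

A deep term with outer symbol $f_y$ contains more than $\rho$ nested Skolem symbols. By the previous paragraph, they form a walk ending in $y$. The walk repeats a vertex, so $y$ is recursive.

(ii) Suppose that $y$ attacks $x$. By induction on the definition of attack, every context in which $x$ occurs in the body is reachable from a context in which $y$ occurs. Hence, if $y\to y'$, every context in which $y'$ occurs is reached from a context of $y$ by a walk whose last edge is generating. If $y$ is recursive, each context of $y$ is therefore the end of walks with arbitrarily many generating edges. One such edge repeats, so the context is open. \qed
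\end{proof}

\paragraph{Unifiers of chains.}
Let $\theta_i$ be the most general unifier of the suffix of a chain that starts at $\gamma_i$. Then $\theta_n$ is the identity and $\theta_0=\theta$. Moreover $\theta_{i-1}=\mu_i\circ\theta_i$, where $\mu_i$ is the most general unifier of $\gamma_{i-1}$ and $\theta_i\beta_i$. These two atoms have disjoint variables.

By downward induction, $\theta_i$ sends the body variables of $r_i$ to variables or constants. To see the step, group the arguments of $\gamma_{i-1}$ and $\theta_i\beta_i$ into the classes generated by equating corresponding positions. Only $\gamma_{i-1}$ has Skolem terms. A class with a Skolem term contains no constant and no other Skolem term. It contains no variable of $r_{i-1}$ either, since that variable would occur inside the Skolem term. So $\mu_i$ only merges these classes, and the step follows.

This description has the following consequence.
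\begin{quote}
$(\dagger)$ If $\theta$ sends distinct variables $x,x'$ of $r_0$ to the same variable $v$, then both occur in $\gamma_0$, and some $\beta_i$ has a repeated variable with image $v$.
\end{quote}
Indeed, the class of $x$ and $x'$ contains a variable that occurs at two positions of $\theta_1\beta_1$. At these positions, $\beta_1$ has either one variable or two variables identified by $\theta_1$. In the second case, repeat the argument on the suffix. It stops because $\theta_n$ is the identity.

\begin{proof}[Theorem~\ref{thm:scope}]
(i) The profile $\approx_R$ is a least fixpoint and is computable in polynomial time. For any profile, so are the attached atoms and the critical rules. The set $G$ is obtained from the critical rules by repeatedly deleting a rule that violates its defining property.

To find a leak, build a chain backwards from $\gamma_n$. The \emph{state} at $\beta_i$ is the atom $\theta_i\beta_i$ up to renaming, with two bits for each of its variables. The first says whether the variable is the image of a bounded variable of $r_i,\dots,r_n$. The second says whether it is an argument of $\theta_i\gamma_n$.

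Since $\mu_i$ only merges classes, the next state is determined by the current state and the choice of $\gamma_{i-1}$ and $\beta_{i-1}$. The bits of a class are obtained by disjunction, taking into account the bounded variables of $r_{i-1}$. In the same way, the state at $\beta_1$ and the choice of $\gamma_0$ determine whether (a)--(c) hold. Chains with $n=0$ are checked directly. There are polynomially many states, so this is a graph search in polynomial time. The second claim follows from Lemma~\ref{lem:attack}(i).

\smallskip\noindent(ii) Try each of the exponentially many profiles for which $R$ is well-joined. We claim that some trigger with body in $\Ch(QS)$ fails to respect $\approx$ if and only if the following holds: for some $\emptyset\Rightarrow\Delta$ derivable in width $\omega(k)$, a match of a rule body in $\Delta$ sends variables $x\not\approx x'$, possibly equal, to the same variable.

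The `if' direction is Lemma~\ref{lem:alg}(i). For the converse, take a run with result $\Ch(QS)$, and the least $t$ such that $C_t$ contains the body of an offending trigger. The first $t$ triggers respect $\approx$, so Lemma~\ref{lem:complete} applies to that body. By Lemma~\ref{lem:alg}(ii), the condition can be tested in doubly exponential time.

\smallskip\noindent(iii) A \emph{position} is now a context together with an index in $\{1,2,3\}$. The \emph{$y$-affected} positions form the least set that contains the positions of $y$, and contains the head positions of a frontier variable whenever it contains all its body positions. A body variable is \emph{$y$-harmful} if all its body positions are $y$-affected, and \emph{harmful} if this holds for some $y$. By induction, a variable attacked by $y$ is $y$-harmful.

The dependency graph of~\cite{KR} has an edge from $y$ to $y'$ when the rule of $y'$ has a $y$-harmful frontier variable. It therefore contains our graph on existential variables.

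\emph{Acyclic rules.} A set is jointly acyclic if this dependency graph has no cycle, and weakly acyclic sets are jointly acyclic~\cite{KR}. Then $\approx_R$ is empty, so no rule is critical.

A set is context acyclic if, in the graph defined by the shapes of its bridge rules proper, no target of a generating edge lies on a cycle. Local rules add only loops that are not generating. So no context is open, and $\approx_R$ is empty by Lemma~\ref{lem:attack}(ii).

\emph{Warded rules.} Here the harmful frontier variables of a rule, if there are any, lie in one body atom that shares no harmful variable with the other body atoms. No rule is branching, so no rule is critical.

\emph{Shy rules.} Here no harmful variable occurs in two body atoms, and no two distinct frontier variables in different body atoms are $y$-harmful for the same $y$. A leak with $x=x'$ contradicts the first condition. A leak with $x\neq x'$ contradicts the second, by $(\dagger)$.

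\emph{Sticky rules.} Following~\cite{CGP}, define the \emph{marked} body variables inductively. A variable $x$ is marked if some head atom $\gamma$ of its rule omits it. It is also marked if, for some such $\gamma$ containing $x$, some body atom in the context of $\gamma$ has marked variables at all positions that $x$ occupies in $\gamma$.

A set is sticky if no marked variable is repeated in a body. It is jointly weakly sticky if every marked variable repeated in a body occurs at a position that is not $y$-affected for any $y$ reachable from a cycle of the dependency graph. This class contains the sticky and the weakly sticky sets~\cite{BM}. In it, every repeated unbounded variable is unmarked.

Suppose that a chain leaks. By (b) and the description of unifiers, $v=\theta x$ is a variable, and all variables with image $v$ are unbounded. One of them, in some $r_i$, is repeated in the body. This is $x$ if $x=x'$, and is supplied by $(\dagger)$ otherwise. That variable is unmarked, so it occurs in $\gamma_i$. If $i<n$, then at one of its positions $\beta_{i+1}$ has an argument that is not a marked variable. This argument has image $v$, so it is an unmarked variable. Continuing, we find that $v$ is an argument of $\theta\gamma_n$, contrary to (c).

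\emph{Frontier-guarded rules and unions.} A set is frontier-guarded if each rule has a body atom, its chosen guard, that contains the frontier. Let $R=R_g\cup R_s$ be as in the statement, where the sticky set $R_s$ may be empty. Let $r\in R_g$ be critical, with an unbounded frontier variable. Its guard is attached. So any rule with a head atom that unifies with this guard is critical, and by assumption it lies in $R_g$. Hence $G$ contains all critical rules of $R_g$, and $W\subseteq R_s$. The previous argument, with the marking of $R_s$, excludes leaks.

\smallskip\noindent(iv) A run without deep terms respects the empty profile, for which no rule is critical. Model-faithful acyclicity~\cite{MFA} ensures that no Skolem symbol is nested within itself in the Skolem chase. The csafe and msafe conditions~\cite{JKMS}, for rules in the normal form used there, ensure that no blank node of the restricted chase has a descendant created by the same rule. In each case all terms have depth at most $\rho$.

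\smallskip\noindent(v) Rule $r_4$ repeats the harmful frontier variable $x$ in two body atoms, so the set is neither warded nor shy. This rule also has no guard and repeats the marked variable $u$. So it belongs to no frontier-guarded set and to no sticky set. Rule $r_5$ repeats the marked unbounded variable $z$, so the set is not jointly weakly sticky. Rule $r_2$ excludes the acyclic classes.

Let $Q=\{g\colon(a_0,b,a_1)\}$, with three distinct new constants. Then $\Ch(QS)$ has an infinite path in context $g$, and contains $p\colon(s,b,s')$ for all nodes $s,s'$ of the path. Every universal model is homomorphically equivalent to $\Ch(QS)$. Since context $g$ of $\Ch(QS)$ has no directed cycle, the path is mapped injectively into the model. The model therefore contains an infinite clique. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:dich}]
(i) Every attached atom has an unbounded variable. By Lemma~\ref{lem:attack}(ii), a branching rule therefore has two body atoms in open contexts. If the rule lay on a cycle of the feeding graph, one of its body contexts would be reachable from one of its head contexts, and $\mathcal S$ would be join-cyclic. So no rule is critical.

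\smallskip\noindent(ii) Take a shape that witnesses join-cyclicity, with a head context $c'$ from which its body context $c$ is reachable. Then $c'$ is open, and so is $c$. Let $e$ be another open entry of the body multiset; it may equal $c$. Choose a generating edge $b\to g$ on a cycle from which $e$ is reachable.

It suffices to give rules whose shapes are componentwise contained in shapes of $\mathcal S$. Such a rule can be padded to the exact shape. Add body quads $d\colon(i,\mathrm{pad},i)$, with distinct constants $i$, and put them in $Q$. Add head atoms $d\colon(0,\mathrm{pad},0)$ and $d\colon(y,\mathrm{pad},y)$, with $y$ existential, as needed. All atoms below have a constant other than $\mathrm{pad}$ in the middle position, so padding does not affect their derivation.

Fix a two-counter machine for which halting from the counter values $(l,0)$ is undecidable~\cite{Min}. Let $q_0$ and $q_f$ be its initial and halting states. For each edge $d\to d'$, and each $P$ that is a state or the constant $\mathrm{succ}$, take the copying rule $d\colon(x,P,x')\rightarrow d'\colon(x,P,x')$. Add the rule
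\[
b\colon(x,\mathrm{succ},x')\rightarrow\exists y\ g\colon(x',\mathrm{succ},y).
\]
A transition from $q$ to $q'$ that increments the first counter, decrements it, or finds it zero becomes, respectively,
\begin{align*}
c\colon(x,q,x'),\ e\colon(x,\mathrm{succ},z)&\rightarrow c'\colon(z,q',x'),\\
c\colon(x,q,x'),\ e\colon(z,\mathrm{succ},x)&\rightarrow c'\colon(z,q',x'),\\
c\colon(a_0,q,x')&\rightarrow c'\colon(a_0,q',x').
\end{align*}
The second counter is treated symmetrically.

On input $l$, let $Q$ consist of the padding quads, the quad $c\colon(a_l,q_0,a_0)$, and the quads $d\colon(a_i,\mathrm{succ},a_{i+1})$ for $0\leq i\leq l$ and every context $d$. In the dChase, the $\mathrm{succ}$ triples form a tree with root $a_0$. Every node has a child, since $b$ is reachable from $g$. All these triples reach $e$.

Let a node of the tree represent its distance from $a_0$. By induction on the chase, every atom with a state in the middle position represents a reachable configuration. By induction on the computation, every reachable configuration is represented in $c$, since the copying rules lead from $c'$ to $c$. So the query $\{c\colon(x,q_f,x')\}$ is entailed exactly when the machine halts on $l$. \qed
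\end{proof}

\end{document}
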